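# Open sets of non-convergence for cyclic Jacobi-like triangularization methods

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider cyclic Jacobi-like methods for the Schur form whose plane transformations depend only on the $2\times2$ pivot submatrix, are invariant under shifts and scalings, and skip triangular pivots. For $n\ge27$, every such method that converges locally superlinearly, without reordering the diagonal, fails on a non-empty open set of $n\times n$ matrices. Greenstadt's method with the smaller rotation angle and the scalar Sylvester sweeps of Hüper and Van Dooren fail on open sets for every cyclic ordering once $n$ is large enough. For the standard orderings, $n\ge5$ or $n\ge8$ suffices. The results hold over $\mathbb C$, and over $\mathbb R$ with real simple spectrum.

*Keywords:* Non-symmetric eigenvalue problem; Schur form; Jacobi-like method; Sylvester sweep; General convergence; Attracting cycle

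## 1. Refining Schur forms by Jacobi-like sweeps

The row- and column-cyclic Jacobi methods with small rotation angles converge for every Hermitian matrix [5]. A counterpart for the Schur form has been sought since Greenstadt [7]. The local part of this problem is solved. Hüper and Van Dooren [8] identified orderings for which their Sylvester sweeps converge quadratically, and Mehl [10] proved the corresponding result for Greenstadt's rotations. Convergence for every matrix is too much to ask, since particular counterexamples have long been known [4]. One could still hope that failure disappears under a small perturbation of the matrix, or under a better choice of rotation.

We show that both hopes are false within a broad class of methods. Suppose that, on nearly triangular pivots, a method agrees to first order with the Sylvester step. Then it fails on an open set of matrices. This holds for $n\ge5$ with the usual top-down orderings, for $n\ge8$ with the two orderings proposed in [8], for $n\ge27$ with any of the quadratically convergent orderings of [8], and for all sufficiently large $n$ with any cyclic ordering.

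For shift- and scale-invariant rules that see only the pivot and skip triangular pivots, local superlinear convergence forces both the first-order agreement and an ordering of the kind found in [8]. Thus, for $n\ge27$, fast local convergence excludes convergence on a dense set.

Section 2 derives a limit of the unipotent sweeps near a defective matrix. Section 3 states the theorems and constructs attracting cycles for that limit. Section 4 transfers the cycles to the actual methods, including the unitary ones. Section 5 gives an explicit example.

## 2. Lower unipotent transformations near a defective matrix

Let $\mathbb F$ be $\mathbb R$ or $\mathbb C$, and let $\operatorname{off}(X)$ be the Frobenius norm of the strictly lower triangular part of $X\in\mathbb F^{n\times n}$. A *position* is a pair $(i,j)$ with $i>j$, and its *interval* is the real interval $[j,i]$. A position $(k,l)\ne(i,j)$ is *southwest* of $(i,j)$ if $k\ge i$ and $l\le j$.

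For $L=I+pE_{ij}$, the $(i,j)$ entry of $LXL^{-1}$ is

$$x_{ij}-p(x_{ii}-x_{jj})-p^2x_{ji}.\tag{1}$$

The Sylvester step of [8] neglects the last term and uses

$$p_0=\frac{x_{ij}}{x_{ii}-x_{jj}}.\tag{2}$$

We work near two families of real triangular matrices. The first is

$$T_5=\begin{bmatrix}0&b^\top&0\\0&M&g\\0&0&0\end{bmatrix},\quad M=\begin{bmatrix}1&-2&0\\0&2&-3\\0&0&3\end{bmatrix},\quad g=\begin{bmatrix}0\\0\\1\end{bmatrix},\quad b^\top=-(\theta_2,\theta_1,1)M.$$

The second, with $\gamma_2+\gamma_3+\gamma_4=1$, is

$$T_8=\begin{bmatrix}
0&-\gamma_2&-\gamma_3&-\gamma_4&0&0&0&0\\
&1&0&0&1&0&0&0\\
&&2&0&2&0&0&0\\
&&&3&3&0&0&0\\
&&&&0&1&1&0\\
&&&&&1&0&0\\
&&&&&&2&-2\\
&&&&&&&0
\end{bmatrix}.$$

**Assumption 2.1.** The $n\times n$ matrix $T$ has $T_5$ or $T_8$ as a principal submatrix, on a set of *core* indices. Its other off-diagonal entries vanish, and its other diagonal entries are $4,5,\dots$.

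Numerical indices refer to the core, wherever it is placed in $T$. Put $d_i=t_{ii}$. A *cluster* is a maximal set of indices with equal $d_i$. A position $(i,j)$ is *resonant* if $d_i=d_j$, in which case $t_{ji}=0$. The resonant positions other than $(8,1)$ are called *primary*. They are $(5,1)$ for $T_5$, and $(5,1),(6,2),(7,3),(8,5)$ for $T_8$.

Define

$$v_{ij}=\begin{cases}1&\text{if $[j,i]$ lies in the interval of a primary position,}\\ 3&\text{if $[j,i]$ does not lie between the first and last core indices,}\\ 2&\text{otherwise.}\end{cases}$$

The *weight* of $(i,j)$ is $w_{ij}=v_{ij}+1$ if the position is resonant, and $w_{ij}=v_{ij}$ otherwise. All weights are at most 3.

**Lemma 2.1.** *(i) If $(k,l)$ is southwest of $(i,j)$, then $v_{kl}\ge w_{ij}$.*

*(ii) If the intervals of $(k,l)$ and $(k',l')$ together cover $[j,i]$, then $v_{kl}+w_{k'l'}\ge w_{ij}$.*

**Proof.** The number $v$ does not decrease when an interval is enlarged. It increases when a resonant interval is enlarged, because no primary interval contains another and $[1,8]$ spans the core. This gives (i).

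Part (ii) could fail only if $w_{ij}=3$ and $v_{kl}=w_{k'l'}=1$. Both covering intervals then lie in primary intervals, so $(i,j)=(8,1)$ and they must be $[1,5]$ and $[5,8]$. But these have weight 2. □

For $\delta>0$, the *state* of $X$ is the collection of numbers

$$e_i=\frac{x_{ii}-d_i}{\delta},\qquad \xi_{ij}=\frac{x_{ij}}{\delta^{w_{ij}}}\quad(i>j).$$

A family of matrices is *tame* if $X=T+O(\delta)$ and its states remain bounded as $\delta\to0$. The estimates below are uniform in these bounds. Every state $s$ is realized by the tame family

$$X_\delta(s)=T+\delta\operatorname{diag}(e_i)+\sum_{i>j}\delta^{w_{ij}}\xi_{ij}E_{ij}.\tag{3}$$

Let $\Delta_{ij}=e_i-e_j$ at resonant positions and $\Delta_{ij}=d_i-d_j$ elsewhere.

**Lemma 2.2.** *Let $X$ be tame and $L=I+\delta^{v_{ij}}\pi E_{ij}$ with $\pi$ bounded. Then $LXL^{-1}$ is tame. Up to $O(\delta)$, its state arises from that of $X$ by the following changes:*

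$$\begin{aligned}
\xi_{ij}&\leftarrow\xi_{ij}-\pi\Delta_{ij},\\
(e_j,e_i)&\leftarrow(e_j-\pi t_{ji},\ e_i+\pi t_{ji})&&\text{if }v_{ij}=1,\\
\xi_{il}&\leftarrow\xi_{il}+\pi t_{jl}&&\text{if }j<l<i,\ v_{ij}=w_{il},\\
\xi_{kj}&\leftarrow\xi_{kj}-\pi t_{ki}&&\text{if }j<k<i,\ v_{ij}=w_{kj},\\
\xi_{il}&\leftarrow\xi_{il}+\pi\xi_{jl}&&\text{if }l<j,\ v_{ij}+w_{jl}=w_{il},\\
\xi_{kj}&\leftarrow\xi_{kj}-\pi\xi_{ki}&&\text{if }k>i,\ v_{ij}+w_{ki}=w_{kj}.
\end{aligned}\tag{4}$$

**Proof.** With $p=\delta^{v_{ij}}\pi$, the similarity adds $p$ times row $j$ to row $i$ and subtracts $p$ times column $i$ from column $j$. By Lemma 2.1, no increment has lower order in $\delta$ than the entry receiving it, and (4) lists those of equal order. The last term of (1) is $O(\delta^{w_{ij}+1})$, since $x_{ji}=O(\delta)$ at resonant positions. □

We next express the invariance of the spectrum in terms of states. The scaling is the usual one for perturbed Jordan blocks, cf. [11].

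Let $C$ be a cluster with diagonal value $\mu$, and let $i\ge j$ belong to $C$. A *path* is a sequence $i\to k_1\to\dots\to k_r\to j$ with $r\ge1$, all $k_m\notin C$, and consecutive indices distinct. An edge $k\to l$ is a *descent* if $k>l$ and an *ascent* otherwise. The weight of a path is the sum of the weights of its descents. Its value is the product of $t_{kl}$ over its ascents, $\xi_{kl}$ over its descents, and $(\mu-d_k)^{-1}$ over its interior vertices.

With the conventions $\xi_{ii}=e_i$ and $w_{ii}=1$, put

$$\hat\xi_{ij}=\xi_{ij}+\text{the sum of the values of the paths from $i$ to $j$ of weight }w_{ij}.\tag{5}$$

Let $H_C$ have the entries $\hat\xi_{ij}$ on and below its diagonal, ones on its superdiagonal, and zeros elsewhere. We call $\chi_C(\lambda)=\det(\lambda I-H_C)$ the *cluster polynomial*.

**Lemma 2.3.** *The matrix $T$ is non-derogatory. For tame $X$ and bounded $\lambda$,*

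$$\det\big((\mu+\delta\lambda)I-X\big)=\delta^{|C|}\big(\chi_C(\lambda)+O(\delta)\big)\prod_{k\notin C}(\mu-d_k).\tag{6}$$

*In particular, (4) preserves every cluster polynomial.*

**Proof.** Let $N$ be the complement of $C$ and put

$$S=X_{CC}-\mu I+X_{CN}\big((\mu+\delta\lambda)I-X_{NN}\big)^{-1}X_{NC}.$$

Expand the inverse in a Neumann series about its diagonal. The series converges for small $\delta$, because its ratio is strictly upper triangular up to $O(\delta)$. This expresses the entries of $S$ as sums over paths.

For $i\ge j$, a path from $i$ to $j$ has at least one descent, and its descents cover $[j,i]$. Its weight is therefore at least $w_{ij}$. For $i>j$ and one or two descents this is Lemma 2.1, and otherwise it is immediate. Hence $S_{ij}=\delta^{w_{ij}}(\hat\xi_{ij}+O(\delta))$.

At $X=T$ and $\delta=0$, the superdiagonal entries of $S$ equal one. For $T_5$ the entry is $-b^\top M^{-1}g$. For $T_8$ the entries are

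$$S_{15}=\gamma_2+\gamma_3+\gamma_4,\quad S_{58}=-\tfrac12t_{57}t_{78},\quad S_{26}=t_{25}t_{56},\quad S_{37}=\tfrac12t_{35}t_{57}.$$

Thus $T-\mu I$ has rank $n-1$. With $D=\operatorname{diag}(1,\delta,\dots,\delta^{|C|-1})$ we obtain $\delta^{-1}D^{-1}SD=H_C+O(\delta)$, which gives (6). The last assertion follows by applying Lemma 2.2 to (3). □

The *limit step* at $(i,j)$ is (4) with $\pi=\pi_{ij}:=\xi_{ij}/\Delta_{ij}$. It is defined if $\Delta_{ij}\neq0$, and it annihilates $\xi_{ij}$. For a given ordering of the positions, the composition of the limit steps is the *limit sweep* $\Phi$.

**Lemma 2.4.** *For any ordering, after a bounded number of limit sweeps all $\xi_{ij}$ with an index outside the core vanish and remain zero. From then on, the core evolves as if the other indices were absent.*

**Proof.** Call these positions external. They are not resonant. An external entry receives a term $\pi t$ in (4) only from an external position of the same weight and with a longer interval. In a term $\pi\xi$ that it receives, one factor belongs to an external position of smaller weight.

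List the external positions by increasing weight, and by decreasing length within each weight. Once the predecessors of an entry in this list remain zero, its next annihilation is permanent. Induction proves the first claim, and the second follows from (4). □

Note also that $e_k$ never changes when $k$ is outside the core.

## 3. Algorithms, main ideas

Within a cluster, the limit sweep acts as a root finder for $\chi_C$. The indices of the cluster are coupled only through other indices, so a $2\times2$ pivot does not reveal the defectiveness of $T$. This is why different rotation rules have the same limit.

A correction at a resonant position needs several further steps to reach the diagonal. Meanwhile it can distort the denominators of other resonant steps. We tune these distortions to stabilize a cycle of period two, in the spirit of delayed feedback control [12].

Attracting cycles are an established way to disprove general convergence. Batterson and Smillie [1] obtained open sets of failure for the real non-symmetric Rayleigh quotient iteration. Analogous results are known for the Weierstrass [14] and Ehrlich–Aberth [6] root finders. McMullen [9] proved an obstruction for all rational root finders in one variable, from degree four on.

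For Jacobi-like triangularization, the closest negative work is that of Causey [4] and Wang's study of the limitations of such methods [16]. The convergence theorems of [8,10], and those for the related methods in [2,3], are local. To our knowledge, neither failure on an open set for the methods below nor its connection with superlinear convergence has been established before.

### 3.1. Formulation of the algorithms and results

**Algorithm 3.1 (Cyclic Jacobi-like method).** Fix an ordering $\prec$ of the positions and run through it repeatedly. At $(i,j)$, replace $X$ by $GXG^{-1}$, where $G$ differs from the identity only in the principal submatrix on $j,i$. Either all $G$ are lower unipotent or all are unitary (orthogonal if $\mathbb F=\mathbb R$).

The *slope* of a step is $p=G_{ij}/G_{ii}$.

**Assumption 3.1.** For all $K,\eta>0$ there is $\tau>0$ with the following property. Whenever

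$$x_{ii}\ne x_{jj},\qquad |x_{ji}|\le K|x_{ii}-x_{jj}|,\qquad |x_{ij}|\le\tau|x_{ii}-x_{jj}|,$$

the step is defined, $G_{ii}\neq0$, and $|p-p_0|\le\eta|p_0|$, with $p_0$ as in (2).

Both algorithms of [8], with $1\times1$ blocks, have $p=p_0$. Greenstadt's method with the smaller angle takes the root of (1) of smaller modulus, so $p=p_0(1+O(K\tau))$. All three satisfy Assumption 3.1.

An ordering is *northeast directed* if each column is visited upwards and each row from left to right. Equivalently, each position comes after all those southwest of it. These are the orderings of [8, Corollary 3.1]. Two examples are $\beta_{\rm col}$, which completes one column at a time, and $\beta_{\rm row}$, which completes one row at a time. The usual *top-down* orderings are $(2,1),(3,1),\dots,(n,1),(3,2),\dots$ and $(2,1),(3,1),(3,2),(4,1),\dots$.

**Theorem 3.1.** *There is an absolute constant $n_0$ with the following property. Let Algorithm 3.1 satisfy Assumption 3.1, and suppose that one of these conditions holds:*

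1. *the ordering is top-down and $n\ge5$;*
2. *the ordering is $\beta_{\rm col}$ or $\beta_{\rm row}$ and $n\ge8$;*
3. *the ordering is northeast directed and $n\ge27$;*
4. *the ordering is arbitrary and $n\ge n_0$.*

*Then there is a non-empty open set $\mathcal U\subset\mathbb F^{n\times n}$ of matrices with $n$ distinct eigenvalues in $\mathbb F$ such that, for every $X_0\in\mathcal U$, all iterates $X_k$ are defined and $\inf_k\operatorname{off}(X_k)>0$.*

Call a method *pivot-based* if it has the following three properties.

- At each position, $G$ is a function of the $2\times2$ pivot submatrix $S$. The function may depend on the position and need not be continuous.
- This function is unchanged under $S\mapsto aS+bI$ for $a>0$, $b\in\mathbb F$.
- If $x_{ij}=0$, then $G=I$.

Call a method *locally superlinearly convergent* if, for every upper triangular $A$ with distinct diagonal entries, one sweep $X\mapsto X'$ is defined near $A$ and satisfies

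$$\operatorname{diag}X'\to\operatorname{diag}A,\qquad\operatorname{off}(X')=o(\operatorname{off}(X))\qquad\text{as }X\to A.$$

**Theorem 3.2.** *For $n\ge27$, the conclusion of Theorem 3.1 holds for every pivot-based, locally superlinearly convergent cyclic Jacobi-like method. In particular, no such method converges to triangular form on a dense set of matrices.*

### 3.2. Analysis of the limit sweeps

A *level set* consists of all complex states with prescribed cluster polynomials. We only consider level sets whose polynomials have simple real roots. An *attracting cycle* is the orbit of a real state $s_*$ such that $\Phi^2(s_*)=s_*\ne\Phi(s_*)$ and $\Phi^{2k}\to s_*$ uniformly on a neighborhood of $s_*$ in its level set. Limit steps are continuous and preserve level sets, so it does not matter where in the cyclic ordering a sweep begins.

**Lemma 3.1.** *Suppose a level set contains a $\Phi$-invariant set of "settled" states, with a continuous map $\omega$ from this set to $\mathbb C^m$, such that:*

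*(a) every orbit in the level set is settled after a bounded number of sweeps;*

*(b) $\omega\circ\Phi=\varphi\circ\omega$ for an odd rational map $\varphi$, and $\Phi$ is defined at a settled state whenever the denominators in $\varphi$ are non-zero;*

*(c) for some fixed $k$, the state $\Phi^k(s)$ is a continuous function of $\omega(s)$ for settled $s$;*

*(d) there is a real settled $s_0$ such that $\omega_*=\omega(s_0)\ne0$, $\varphi(\omega_*)=-\omega_*$, and $\mathrm D\varphi(\omega_*)$ has spectral radius less than one.*

*Then the orbit of $s_0$ reaches an attracting cycle after finitely many sweeps.*

**Proof.** Since $\varphi$ is odd, $\omega_*$ is a fixed point of $\varphi^2$ with derivative $\mathrm D\varphi(\omega_*)^2$, so it is attracting. By (b) and (c), the orbit of $s_0$ is defined and eventually has period two. By (a) and continuity, states of the level set near this cycle become settled with $\omega$ near $\pm\omega_*$. Uniform convergence then follows from (b) and (c). □

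By Lemma 2.4, we may include the vanishing of the external entries in the definition of a settled state and carry out the calculations on the core.

**Lemma 3.2.** *Suppose that, on a core of five indices, the first column and the last row are each visited in monotone order. Suppose also that the column is visited downwards, or the row from right to left, or both. Then $\Phi$ has an attracting cycle for a suitable $T_5$.*

**Proof.** Begin each sweep at $(5,1)$. Put

$$c=(\xi_{21},\xi_{31},\xi_{41})^\top,\qquad r^\top=(\xi_{52},\xi_{53},\xi_{54}),\qquad z=e_5-r^\top M^{-1}g.$$

By (5),

$$H_{\{1,5\}}=\begin{bmatrix}e_1-b^\top M^{-1}c&1\\ \xi_{51}-r^\top M^{-1}c&z\end{bmatrix}.$$

On a level set with $\chi_{\{1,5\}}=\lambda^2-a$ we therefore have

$$\xi_{51}=a-z^2+r^\top M^{-1}c,\qquad\Delta_{51}=2z+r^\top M^{-1}g-b^\top M^{-1}c.\tag{7}$$

The step at $(5,1)$, with $h=\pi_{51}$, replaces $(c,r,z)$ by $(c-hg,\ r+hb,\ z+h)$. Every other step in the last row adds the same multiple of a row of $(M,g)$ to $(r^\top,e_5)$, and so leaves $z$ unchanged. Only steps in the first column change $c$, and only steps in the last row change $r$ or $e_5$.

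Write $M=(I-J)\Lambda$, where $\Lambda=\operatorname{diag}(1,2,3)$ and $J$ is the upper shift matrix. By (4), the three remaining column steps replace $c$ by $0$ if taken upwards, and by $Jc$ if taken downwards. The three remaining row steps replace $r^\top$ by $0$ if taken from left to right. Otherwise they replace it by $r^\top\Lambda^{-1}J\Lambda$, which multiplies $r^\top M^{-1}$ on the right by $J$. In each case, call the second direction *delayed*.

Let $h_1,h_2$ be the last and the second last value of $h$, and put $\Theta=\theta_1h_1+\theta_2h_2$. Since $J^3=0$, after three sweeps

$$c=-(h_2,h_1,0)^\top,\qquad r^\top M^{-1}=-(0,\theta_2h_1,\Theta)$$

for a delayed column and a delayed row, respectively. The vector of an undelayed direction is zero. Call states of this form settled, and let $\omega=(z,h_1,h_2)$. We will have $\theta_2\neq0$, so $h_1,h_2$ can be read off from either delayed vector. Then $\varphi(z,h_1,h_2)=(z+h,h,h_1)$, where by (7)

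$$h=\frac{a-z^2}{2z-\Theta}\quad\text{(one delay)},\qquad h=\frac{a-z^2+\theta_2h_1^2}{2z-2\Theta}\quad\text{(two delays)}.$$

This verifies (a) and (b) of Lemma 3.1. For (c), the values of $c,r,e_1,e_5,\xi_{51}$ at the start of a sweep are determined by $\omega$. The entry $\xi_{42}$ is annihilated in each sweep and receives increments only from steps in the first column and last row. The same holds for $\xi_{32}$ and $\xi_{43}$, which also receive increments from the step at $(4,2)$. Thus all three entries lose their dependence on their initial values within two sweeps. The polynomials of the singleton clusters then determine $e_2,e_3,e_4$.

Take $\omega_*=(1,2,-2)$ and the following parameters. A dot denotes a first variation.

| Delays | $(\theta_1,\theta_2,a)$ | $h(\omega_*)$ | $\dot h$ | $\det(\zeta I-\mathrm D\varphi(\omega_*))$ |
|---|---|---|---|---|
| one | $(17,-4,81)$ | $80/(-40)$ | $(-\dot z+17\dot h_1-4\dot h_2)/20$ | $(\zeta-\frac12)^2(\zeta-\frac45)$ |
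| two | $(10,-4,125)$ | $108/(-54)$ | $(-\dot z+28\dot h_1-8\dot h_2)/27$ | $(\zeta-\frac23)^3$ |

In both cases $\varphi(\omega_*)=-\omega_*$ and $a>0$. The formulas above define a real settled state with $\omega=\omega_*$, its remaining coordinates being arbitrary real numbers. Hence (d) holds. □

A northeast directed ordering has no such delays. In $T_8$, the clusters $\{2,6\}$ and $\{3,7\}$ supply the memory instead.

**Lemma 3.3.** *Suppose that, on a core of eight indices, the ordering is northeast directed and*

$$(2,1)\prec(7,2),\qquad(5,4)\prec(8,5).\tag{8}$$

*Consider a level set with $\chi_{\{1,5,8\}}=\chi:=\lambda^3-9\lambda$ and $\chi_{\{k,k+4\}}=\lambda^2-a_k$ for $k=2,3$. Call a state settled if all its $\xi_{ij}$ of weight one vanish, and put*

$$\omega=(x,y,z_2,z_3):=(e_1,e_8,e_6,e_7).$$

*Then (a)–(c) of Lemma 3.1 hold with $\varphi(\omega)=(x-f,\ y+q,\ z_2+h_2,\ z_3+h_3)$, where*

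$$f=\frac{\chi(x)}{(x-y)(2x+y)},\qquad h_k=\frac{a_k-z_k^2}{2z_k-\gamma_kf},\qquad q=\frac{\chi(y)}{(x-y)(x+2y-f-h_2-h_3)}.\tag{9}$$

**Proof.** An entry of weight one receives only terms $\pi t$. These come from positions southwest of it, which are visited before it. Thus one sweep produces a settled state, proving (a). At a settled state the traces of the $H_C$ give $e_5=-x-y$ and $e_k=-z_k$ for $k=2,3$.

Start a sweep at a settled state. Denote $\pi_{51},\pi_{62},\pi_{73},\pi_{85}$ by $f,h_2,h_3,q$, and put $h_4=0$. The first position is $(8,1)$, with $\Delta_{81}=y-x$. By (8), the first primary position is $(5,1)$ and the last is $(8,5)$. In particular, no step with $v=1$ precedes $(5,1)$.

*Denominators.* The diagonal changes only at positions with $t_{ji}\ne0$. Following the terms $\pi t$ in (4) gives this table, where $k=2,3,4$.

| Position $(i,j)$ | $\xi_{ij}$ when visited | Amount moved from $e_j$ to $e_i$ |
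|---|---|---|
| $(k,1)$ | $-d_kf$ | $\gamma_kf$ |
| $(5,k)$ | $-\gamma_kf-h_k$ | $\gamma_kf+h_k$ |
| $(6,5)$ | $h_2$ | $h_2$ |
| $(7,5)$ | $2(h_3+q)$ | $h_3+q$ |
| $(8,7)$ | $q$ | $q$ |

There are no further contributions to these entries, since $T_8$ is diagonal on $\{2,3,4\}$ and on $\{6,7\}$. The table gives the asserted update of $\omega$.

For $k=2,3$, the position $(k+4,k)$ is visited after $(k,1)$ and before $(5,k)$. The position $(8,5)$ is visited after all $(5,k)$ and before $(7,5)$, $(6,5)$ and $(8,7)$. At the respective steps, therefore,

$$\Delta_{51}=-2x-y,\qquad\Delta_{k+4,k}=2z_k-\gamma_kf,\qquad\Delta_{85}=x+2y-f-h_2-h_3.\tag{10}$$

*Numerators.* Each of the rows 6, 7, 8 has the following property until its primary position is visited:

(∗) Its entries of weight one vanish, and its entries of weight two remain zero once annihilated.

Indeed, no step with $v=1$ has yet occurred in that row. A step with $v=1$ in another row can create an entry of weight one in it only through $t_{78}$, and this happens no earlier than $(8,5)$, which follows $(7,3)$. An annihilated entry of weight two can receive only a term $\pi\xi$ with $v=w=1$. One of these two factors belongs to its own row and hence vanishes.

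Just before the step at $(5,1)$, all entries of weight one vanish, and so do $\xi_{81},\xi_{71},\xi_{61}$. By (5),

$$H_{\{1,5,8\}}=\begin{bmatrix}x&1&0\\ \xi_{51}&-x-y&1\\0&\ell&y\end{bmatrix},\qquad\ell=\xi_{85}-\xi_{82}-\xi_{83}-\xi_{84}.$$

Evaluating its characteristic polynomial at $x$ and $y$ yields

$$\xi_{51}=\frac{\chi(x)}{y-x},\qquad\ell=\frac{\chi(y)}{x-y}.$$

A step at $(8,k)$, $k=2,3,4$, adds $\pi d_k$ to both $\xi_{8k}$ and $\xi_{85}$, and so preserves $\ell$. By (∗), no other step before $(8,5)$ affects $\ell$. When $(8,5)$ is reached, $\xi_{82}=\xi_{83}=\xi_{84}=0$, so $\xi_{85}=\chi(y)/(x-y)$.

Now let $(i,k)$ be $(6,2)$ or $(7,3)$, and consider the moment when it is reached. A path from $i$ with non-zero value makes its first descent in row 6 if $i=6$, and in row 7 or 8 if $i=7$. In (5), that descent either has weight one, or has weight two and lies southwest of $(i,k)$. By (∗), its entry vanishes. Hence $\hat\xi_{ii}=z_k$ and $\hat\xi_{ik}=\xi_{ik}$. Evaluating the cluster polynomial at $z_k$ gives $\xi_{ik}=a_k-z_k^2$. Together with (10), this proves (9) and (b).

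Finally, throughout the sweep, all entries of weight one and all parameters with $v=1$ are linear in $f,h_2,h_3,q$. After its annihilation, an entry of weight two receives only products of these quantities. The remaining entry $\xi_{81}$ is determined by the other coordinates and the constant term of $\chi$. This proves (c). □

**Lemma 3.4.** *For an ordering as in Lemma 3.3, $\Phi$ has an attracting cycle for a suitable $T_8$.*

**Proof.** For $\varepsilon>0$ put

$$\kappa_2=2\varepsilon,\quad\kappa_3=\varepsilon,\qquad z_2^*=\frac2\varepsilon,\quad z_3^*=-\frac2\varepsilon-\frac{11}4,$$

$$\gamma_k=z_k^*\Big(1+\frac1{\kappa_k}\Big),\qquad a_k=(z_k^*)^2\Big(1+\frac4{\kappa_k}\Big)>0\qquad(k=2,3),$$

and $\gamma_4=1-\gamma_2-\gamma_3$. At $\omega_*=(1,2,z_2^*,z_3^*)$ all denominators in (9) are non-zero, and

$$f=2,\qquad h_k=-2z_k^*,\qquad q=-4.$$

Thus $\varphi(\omega_*)=-\omega_*$. A real settled state with these coordinates and the required cluster polynomials is given by

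$$e=(1,-z_2^*,-z_3^*,0,-3,z_2^*,z_3^*,2),\quad\xi_{51}=-8,\quad\xi_{85}=10,\quad\xi_{k+4,k}=a_k-(z_k^*)^2,$$

with all other entries zero.

Differentiating (9) at $\omega_*$ gives

$$\dot f=\tfrac52(\dot x-\dot y),\qquad\dot h_k=-\kappa_k\dot z_k+(1+\kappa_k)z_k^*\dot f,\qquad\dot q=-\tfrac85\dot x-2\dot y+\tfrac85(\dot h_2+\dot h_3).$$

An eigenvector of $\mathrm D\varphi(\omega_*)$ with eigenvalue $1+u$ satisfies $u\dot x=-\dot f$, $u\dot y=\dot q$ and $u\dot z_k=\dot h_k$. If $u=-\kappa_k$, then $|1+u|<1$ for small $\varepsilon$. Otherwise $\dot x\neq0$, and elimination gives

$$u^2+\tfrac92u+9+4u^2\sum_{k=2}^3\frac{(1+\kappa_k)z_k^*}{u+\kappa_k}=0.$$

After clearing denominators this becomes

$$P(u):=u^4+(\tfrac32-8\varepsilon)u^3+(1-\tfrac{17}2\varepsilon-20\varepsilon^2)u^2+(27\varepsilon+9\varepsilon^2)u+18\varepsilon^2=0.$$

As $\varepsilon\to0$, two roots tend to those of $u^2+\frac32u+1$, for which $|1+u|^2=\frac12$. Moreover, $\varepsilon^{-2}P(\varepsilon\nu)\to\nu^2+27\nu+18$, which has two negative roots. The other two roots of $P$ are therefore $\varepsilon\nu+o(\varepsilon)$ with $\nu<0$.

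Fix $\varepsilon$ so small that all eigenvalues lie inside the unit circle. Lemma 3.1 now applies. □

## 4. Orthogonal and unitary transformations

### 4.1. Persistence of the cycles

Up to a diagonal unitary factor on the left, a unitary step of slope $p$ acts in its plane by

$$R(p)=\frac1{\sqrt{1+|p|^2}}\begin{bmatrix}1&-\bar p\\p&1\end{bmatrix}.$$

Diagonal unitary similarities preserve $\operatorname{off}(X)$ and the inequalities in Assumption 3.1. We may therefore remove such factors whenever convenient.

**Lemma 4.1.** *Lemma 2.2 remains true with $R(p)$, $p=\delta^{v_{ij}}\pi$, in place of $L$.*

**Proof.** The new lower entries in row $i$ and column $j$ differ from their unipotent counterparts by factors $1+O(\delta^2)$. A lower entry in row $j$ or column $i$ is multiplied by such a factor and receives $O(\delta)$ times an entry southwest of it. By Lemma 2.1(i), this changes the state by $O(\delta)$. The two diagonal entries differ from their unipotent counterparts by $O(\delta^2)$. □

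The state does not record the upper triangle, so we must exclude a slow drift there. For strictly lower triangular $Z$, let $G(Z)=I+Z$ in the unipotent case and $G(Z)=\exp(Z-Z^*)$ in the unitary case. Let $\operatorname{low}$ denote the lower triangular part, including the diagonal.

**Lemma 4.2.** *There are $r_0,C_0>0$ such that $\|Z\|\le r_0$ implies*

$$\|Z\|\le C_0\,\big\|\operatorname{low}\big(G(Z)TG(Z)^{-1}-T\big)\big\|.$$

**Proof.** In both cases, the derivative at zero of the map on the right is $Z\mapsto\operatorname{low}[Z,T]$. It suffices to show that this is injective.

Since $T$ is non-derogatory, its centralizer has dimension $n$. By a dimension count, $B\mapsto[T,B]$ maps the upper triangular matrices onto the strictly upper triangular ones. If $\operatorname{low}[Z,T]=0$, then

$$\operatorname{tr}(Z[T,B])=\operatorname{tr}([Z,T]B)=0$$

for every upper triangular $B$. Hence $Z=0$. □

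**Lemma 4.3.** *Let Algorithm 3.1 satisfy Assumption 3.1. Suppose the limit orbit of a real state $s_0$ reaches an attracting cycle. For all sufficiently small $\delta$, the conclusion of Theorem 3.1 holds for*

$$\mathcal U_\delta=\{X_0\in\mathbb F^{n\times n}:\|X_0-X_\delta(s_0)\|<\delta^4\}.$$

**Proof.** The states of the matrices in $\mathcal U_\delta$ are $s_0+O(\delta)$. By (6), their eigenvalues are $\mu+\delta\lambda+o(\delta)$, where $\lambda$ runs through the simple real roots of the cluster polynomials. The eigenvalues are thus distinct. For real $X_0$, symmetry under conjugation makes them real.

We first observe that actual steps follow limit steps. Let $X$ be tame, with $\Delta_{ij}$ bounded away from zero. Then $x_{ji}/(x_{ii}-x_{jj})$ is bounded, because $x_{ji}=O(\delta)$ at resonant positions. Also,

$$p_0=\delta^{v_{ij}}\big(\xi_{ij}/\Delta_{ij}+O(\delta)\big)\to0.$$

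By Assumption 3.1 and Lemmas 2.2 and 4.1, the step is defined, its result is tame, and the new state differs from that of the limit step by $o(1)$, uniformly. The same follows for any fixed number of steps along limit orbits that are bounded and have denominators bounded away from zero.

Let $s_*$ be a point of the cycle, $\mathcal M$ its level set, and $B_\rho$ the closed ball of radius $\rho$ about $s_*$. At no step of the orbit of $s_0$ do all $\xi_{ij}$ vanish, since the orbit would then be stationary. Choose $\rho$ small and then an even number $m$ large, so that

$$\Phi^m(B_\rho\cap\mathcal M)\subset B_{\rho/2}.$$

We may also require that, throughout these $m$ sweeps, the states are bounded and that the pivot denominators and $\max|\xi_{ij}|$ are bounded away from zero.

Call $X$ *trapped* if its state lies in $B_\rho$ and

$$X=G(Z)X_0G(Z)^{-1},\qquad X_0\in\mathcal U_\delta,\quad\|Z\|\le r_0.$$

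For such a matrix, both $\operatorname{low}(X-T)$ and $X_0-T$ are $O(\delta)$. Lemma 4.2 gives $Z=O(\delta)$. Hence the trapped matrices form a tame family, with bounds independent of how they were reached.

Since $X$ is similar to $X_0$, equation (6) shows that its cluster polynomials differ from those of $s_*$ by $O(\delta)$. By compactness, its state is within $o(1)$ of $B_\rho\cap\mathcal M$. After $m$ actual sweeps, the state therefore lies in $B_{\rho/2+o(1)}$.

The accumulated transformation is then $I+O(\delta)$. In the unipotent case it equals $G(Z')$ with $Z'=O(\delta)$. In the unitary case it has this form after removal of a diagonal unitary factor $I+O(\delta)$, which changes the state by $O(\delta)$. For small $\delta$, the new matrix is again trapped.

Every $X_0\in\mathcal U_\delta$ becomes trapped after a fixed number of sweeps, by following the orbit of $s_0$. By induction all steps are defined, and $\operatorname{off}(X_k)\ge c_0\delta^3$ for all $k$, with some $c_0>0$. □

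### 4.2. Proofs of the theorems

Reflection of matrices in the antidiagonal turns a Jacobi-like method into another one. It replaces $(i,j)$ by $(n+1-j,n+1-i)$ and changes the signs of $p$ and $p_0$. Thus it preserves Assumption 3.1, northeast directedness, and the conclusion of Theorem 3.1.

**Lemma 4.4.** *Every northeast directed ordering on 27 indices, or its reflection, satisfies (8) on some eight of these indices.*

**Proof.** Number the indices $1,\dots,27$. Call a triple $a<b<c$ *left* if $(b,a)\prec(c,b)$, and *right* otherwise. Reflection interchanges the two types. We need indices $i_1<\dots<i_8$ for which $(i_1,i_2,i_7)$ and $(i_4,i_5,i_8)$ are both left, or $(i_2,i_7,i_8)$ and $(i_1,i_4,i_5)$ are both right.

After a reflection, assume that $(1,14,27)$ is left. Then so is $(1,14,c)$ for every $c>14$. There are three cases.

- If $(16,24,27)$ is left, take $1,14,15,16,24,25,26,27$.
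- If $(16,19,22)$ is left, take $1,14,15,16,19,20,21,22$.
- If both are right, then $(17,24,27)$ is right as well. Take $16,17,18,19,22,23,24,27$. □

**Proof of Theorem 3.1.** By Lemma 4.3, it suffices to find a core to which Lemma 3.2 or Lemma 3.4 applies, possibly after reflection.

In case 1, any five indices satisfy the hypothesis of Lemma 3.2. In case 2, any eight indices satisfy (8) for $\beta_{\rm col}$, and $\beta_{\rm row}$ is its reflection. Case 3 follows from Lemma 4.4.

For case 4, color each triple $a<b<c$ according to the truth values of

$$(c,a)\prec(b,a),\qquad(c,a)\prec(c,b).$$

By Ramsey's theorem [13], there is $n_0$ such that every four-coloring of the triples of a set with at least $n_0$ elements has 27 elements whose triples all have the same color. If both statements hold on this subset, the ordering is northeast directed there and Lemma 4.4 applies. Otherwise any five of its elements satisfy the hypothesis of Lemma 3.2. □

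**Proof of Theorem 3.2.** We first verify Assumption 3.1. If it fails, there are $K,\eta$, a position $(i,j)$, and a sequence of violating pivots which, after shifting and scaling, satisfy

$$x_{jj}=0,\qquad|x_{ii}|=1,\qquad|x_{ji}|\le K,\qquad0\neq x_{ij}\to0.$$

Pass to a convergent subsequence. Embed these pivots in matrices that are otherwise diagonal, with entries $2,3,\dots$. A sweep then consists of the single step at $(i,j)$.

In the unipotent case, convergence of the diagonal gives $px_{ji}\to0$. In the unitary case, every limit point of $G$ triangularizes the limiting pivot with the same diagonal. It is therefore diagonal, so $p\to0$. The new lower entry has the modulus of (1), divided by $1+|p|^2$ in the unitary case. Superlinear convergence now gives

$$x_{ij}-p\big(x_{ii}-x_{jj}+o(1)\big)=o(x_{ij}).$$

Hence $p/p_0\to1$, a contradiction.

Next we show that the ordering is northeast directed. Suppose $(i,j)\prec(k,j)$ with $j<i<k$. Take

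$$X=\operatorname{diag}(1,\dots,n)+E_{ik}+tE_{kj},\qquad t\to0.$$

The only non-trivial step of the sweep is at $(k,j)$. It creates an entry of modulus $(1+o(1))|t|/(k-j)$ at $(i,j)$, which has already been visited. This contradicts superlinear convergence. Columns are therefore visited upwards, and by reflection rows are visited from left to right. Case 3 of Theorem 3.1 completes the proof. □

## 5. Computational aspects

For the top-down ordering by columns, an explicit example is

$$X_\delta=\begin{bmatrix}
41\delta&4&-42&48&0\\
2\delta&1&-2&0&0\\
-2\delta&0&2&-3&0\\
2\delta&0&0&3&1\\
80\delta^2&0&0&0&-\delta
\end{bmatrix}.$$

After the first three limit steps, its state is settled with $(z,h_1,h_2)=(-1,-2,2)$, in the one-delay case of Lemma 3.2. By Lemma 4.3, for sufficiently small $\delta$, Greenstadt's method with the smaller angle and both Sylvester sweeps fail on a full complex neighborhood of $X_\delta$. The two small eigenvalues are $\pm9\delta+O(\delta^2)$, whereas the last diagonal entry keeps alternating between values near $-\delta$ and $\delta$.

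The failure cannot be removed by imposing a fixed positive bound on the rotation angles, since all slopes along the trapped orbits are $O(\delta)$. Nor is it enough to start with a residual that is a small fraction of the eigenvalue gap. In the northeast directed examples, the initial state has no entries of weight one. Thus $\operatorname{off}(X_0)=O(\delta^2)$, while the smallest eigenvalue gap is of order $\delta$.

Our results concern exact arithmetic. The open sets are small, and we make no claim that failure is frequent for random matrices. The bounds 5, 8 and 27 are not claimed to be minimal, and the $n_0$ supplied by Ramsey's theorem is very large.

The theorems do not cover random or adaptive pivot orders, or rotations that interchange diagonal entries, as in Stewart's method [15]. Nor do they cover safeguards that use entries outside the pivot to override the Sylvester step. By Theorem 3.2, for $n\ge27$ a locally superlinearly convergent method must leave the class of cyclic pivot-based methods if it is to converge on a dense set.
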